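# Least Information: Identifying Latent Traits from Three Exchangeable Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-measurement causal representation learning recovers a latent variable from several noisy observations of one individual. For the PersonaX datasets, Li et al. (2025) use three exchangeable measurements together with an entropy penalty. With three measurements, however, an exact fit need not recover the latent variable unless the fitted model is itself restricted. We ask whether the penalty can replace this restriction, and we prove that it can. If the true measurement operator is injective, then among all tied-decoder models that fit three measurements, the true model uniquely minimizes the mutual information between latent and data. Nothing is assumed about the dimension, smoothness or injectivity of the fitted model. The best previous general guarantees of this kind need either four measurements or a localization condition that fails whenever likelihood ratios are bounded.

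The analysis has two levels. First, we express the mutual information between a latent trait and an attribute exactly in terms of the attribute and two measurements of the trait. Second, we characterize the models that attain this value. It follows that two measurements and a second modality identify the shared latent, and that a tied $\beta$-VAE recovers the truth as $\beta\downarrow1$. An $f$-divergence can replace relative entropy in the underlying inequality if and only if its generator is operator convex.

## 1 Introduction

A latent trait is usually observed through repeated noisy measurements, such as photographs of a person or descriptions written by language models. Li et al. (2025) model such data with shared and modality-specific latents. Their first identifiability argument diagonalizes an operator built from three exchangeable measurements. Their second imposes entropy minimization, and their network is trained with a Kullback–Leibler (KL) penalty. The diagonalization compares two models that both have injective measurement operators, and training does not enforce this for the fitted one.

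**Related Work.** Classical three-view arguments restrict the competing model, either through its number of components (Kruskal, 1977; Allman et al., 2009) or through injectivity (Hu & Schennach, 2008). Vandermeulen & Scott (2019) show that a finite mixture of linearly independent components is determined among all finite mixtures by four measurements, but not always by three. Newman (2026) treats general latent spaces. He proves that four measurements suffice under injectivity, and that three suffice under a stronger hypothesis called weak localization. Minimizing information subject to conditional independence goes back to Wyner (1975), and the minimizer is known for special sources (Xu et al., 2013). App. A1 gives further comparisons and the origins of our tools.

This leaves a question at the design considered by Li et al. *When three measurements admit many exact explanations, is the true one the least informative?* We measure information by mutual information. It equals the entropy of the code for a deterministic discrete encoder and, unlike differential entropy, does not depend on the latent coordinates.

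Our contributions are as follows. (i) We give an observable lower bound on the information that a latent variable carries about an attribute, and show that it is exact under injectivity (Theorem 1). (ii) We characterize equality, which answers the question affirmatively (Theorems 2 and 3). We also determine the admissible penalties (Theorem 4) and obtain a training guarantee (Theorem 5). Examples show that the penalty, the third observation and the tied decoder are each needed.

## 2 The Paired Measurement Model

All observation spaces are Polish, all latent spaces are standard Borel, and logarithms are natural.

**Explanations.** We observe a pair $(x_A,x_B)$ and a third variable $y$ with law $\nu$. The variable $y$ may be another measurement, another modality or a tabular attribute. An *explanation* of the law of $(x_A,x_B,y)$ consists of a latent $w\sim\mu$ and probability kernels $P,R$ such that

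$$
\operatorname{Law}(x_A,x_B,y)=\int P_w\otimes P_w\otimes R_w\;\mu(dw).
$$

The two members of the pair have the same decoder $P$, which we call *tied*. A second explanation of the same law is written with hats.

**Relevant part.** The random probability measure $\tau=R_w$ is the part of $w$ on which $y$ depends. It satisfies $I(w;y)=\mathbb E\,\mathrm{KL}(\tau\|\nu)$.

**Assumptions.** The following conditions are imposed only on the true explanation.

1. *(Finite Information):* $I(w;y)<\infty$.
2. *(Injectivity on the Relevant Part):* For $h\in L^2(\mu)$, if $\mathbb E[h(w)\mid x_A]=0$, then $\mathbb E[h(w)\mid\tau]=0$.

The measurement is *complete* if $\mathbb E[h(w)\mid x_A]=0$ forces $h=0$ for $h\in L^2(\mu)$. This is Newman's hypothesis for four measurements. It follows from injectivity of the measurement operator on integrable signed densities, and it implies Assumption 2.

## 3 Analysis Level I: Measuring Dependence on a Latent Trait

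Measurement noise makes $I(x_A;y)$ understate $I(w;y)$. A second measurement allows the loss to be corrected. Let $y'\sim\nu$ be independent of $(x_A,x_B,y)$. For $\lambda>0$ and bounded measurable $g$, define

$$
J_\lambda(g)=\mathbb E\big[\,2g(x_A,y')-g(x_A,y)g(x_B,y)-\lambda\,g(x_A,y')g(x_B,y')\,\big],
$$

$$
\mathcal J=\int_0^\infty\lambda\Big(\sup_g J_\lambda(g)-\frac1{1+\lambda}\Big)\,d\lambda .
$$

The number $\mathcal J$ depends only on the observed law.

> **Theorem 1 (Correction for Attenuation).** Every explanation with finite information satisfies
> $$I(x_A;y)\le\mathcal J\le I(w;y).$$
> If it also satisfies Assumption 2, then $\mathcal J=I(w;y)$.

**Discussions.** For jointly Gaussian scalars, the theorem gives $\mathcal J=-\frac12\log(1-\rho_{Ay}^2/\rho_{AB})$, where $\rho$ denotes correlation. This is Spearman's (1904) correction for attenuation, and Theorem 1 extends it to arbitrary unknown injective channels. If injectivity fails, $\mathcal J$ is still a valid lower bound on the dependence between trait and attribute.

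## 4 Analysis Level II: Identifying Latent Variables by Least Information

We formulate the multimodal model in §4.1 and state the identifiability results in §4.2. Training is treated in §4.3, counterexamples in §4.4, and the PersonaX designs in §4.5.

### 4.1 Causal Model Formulation

**Data-generating processes.** Modality $m\in\{1,\dots,M\}$ has latent $w_m=(z_m,s)$, where $s$ is shared. The joint law of $w=(w_1,\dots,w_M)$ is arbitrary, so all latent causal relations are allowed. Given $w$, the measurements $x_{m,j}$, $1\le j\le k_m$, are independent, and $x_{m,j}$ has law $P_{m,w_m}$. We write $x$ for the collection of all measurements.

**Definition of Identifiability.** A *tied model* has an arbitrary latent $\hat w\sim\hat\mu$ and one decoder $\hat P_m$ per modality. Given $\hat w$, it draws all measurements independently. It *fits* if it reproduces the law of $x$. It *recovers the truth* if there is a measurable map $\psi=(\psi_1,\dots,\psi_M)$ such that

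$$
\psi(\hat w)\overset d=w,\qquad \hat P_{m,\hat w}=P_{m,\psi_m(\hat w)}\quad\text{a.s. for every }m .
$$

Such a model differs from the truth only by a relabeling and by latent information that its decoders ignore.

### 4.2 Identifiability Theory

We begin with the paired model of §2. All proofs are in App. A2.

> **Theorem 2 (Least Information).** Suppose the true explanation satisfies Assumptions 1 and 2. Then every explanation of the same law satisfies
> $$I(\hat w;y)\ge I(w;y).$$
> Equality holds if and only if $(\hat\tau,x_A,y)$ and $(\tau,x_A,y)$ have the same law.
>
> If $w$ is a.s. a function of $\tau$, equality also gives a measurable $\psi$ with $\psi(\hat w)\sim\mu$ and $(\hat P_{\hat w},\hat R_{\hat w})=(P_{\psi(\hat w)},R_{\psi(\hat w)})$ a.s.

**Discussions.** The pair defines an isometry $V$ that sends $\mathbb E[f(x_A)\mid w]$ to $\hat{\mathbb E}[f(x_A)\mid\hat w]$. Let $p_y$ and $\hat p_y$ be the densities of $\tau$ and $\hat\tau$ with respect to $\nu$. The proof yields the exact identity

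$$
I(\hat w;y)-I(w;y)=\int\!\!\int_0^\infty\lambda\;\hat{\mathbb E}\Big[(\hat p_y+\lambda)\Big(\frac1{\hat p_y+\lambda}-V\frac1{p_y+\lambda}\Big)^2\Big]d\lambda\,\nu(dy)
\tag{1}
$$

whenever the left side is finite. The main step is to show that if (1) vanishes, then $V$ acts on functions of $\tau$ by substituting $\hat\tau$ for $\tau$. Taking $y$ to be a third measurement gives our main result.

> **Theorem 3 (Identifiability from Three Measurements).** In the model of §4.1, suppose that every modality satisfies:
>
> i. *(Three Measurements):* $k_m\ge3$.
>
> ii. *(Completeness):* For square-integrable $h$, $\mathbb E[h(w_m)\mid x_{m,1}]=0$ implies $h(w_m)=0$ a.s.
>
> iii. *(Finite Information):* $I(w_m;x_{m,1})<\infty$.
>
> Then every tied model that fits satisfies $I(\hat w;x)\ge I(w;x)$. Equality holds if and only if it recovers the truth.

**Discussions.** The map $\psi_m$ can be taken to be a function of $\hat P_{m,\hat w}$. Suppose the $m$-th fitted decoder is a one-to-one function of a block $(\hat z_m,\hat s)$. Then $\psi_m$ is an invertible map from that block to $(z_m,s)$, up to null sets. This is the measurable form of subspace identifiability. For $k_m\ge4$, Newman's theorem shows that an exact fit already suffices. The new case is $k_m=3$, where it does not (Proposition 1).

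A modality with only two measurements can use the other modalities as its third observation.

> **Corollary 1 (Identifiability of the Shared Latent).** Let $x_A,x_B$ be two measurements of modality 1, and let $y$ collect the other modalities. Assume:
>
> i. *(Shared Cause):* $y\perp z_1\mid s$, the map $s\mapsto\operatorname{Law}(y\mid s)$ is one-to-one, and $I(s;y)<\infty$.
>
> ii. *(Injectivity on the Shared Part):* For square-integrable $h$, $\mathbb E[h(w_1)\mid x_A]=0$ implies $\mathbb E[h(w_1)\mid s]=0$.
>
> Then every explanation with latent $(\hat z_1,\hat s)$ and $y\perp\hat z_1\mid\hat s$ has $I(\hat s;y)\ge I(s;y)$. Equality holds if and only if some measurable $\psi$ satisfies $(\psi(\hat s),x_A,y)\overset d=(s,x_A,y)$ and $y\perp\hat s\mid\psi(\hat s)$.

**Discussions.** This is a minimum-information rule for the shared latent that permits noisy, non-invertible measurements. The other modalities need only distinguish the values of $s$, and their operators need not be injective.

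We next ask which other penalties work. For a convex $\varphi:(0,\infty)\to\mathbb R$ with $\varphi(1)=0$, put $I_\varphi(w;y)=\int\mathbb E\,\varphi(p_y)\,\nu(dy)$. The function $\varphi$ is *operator convex* if it is convex, in the positive semidefinite order, on positive definite matrices of every size. Call an explanation *finite* if its spaces are finite and $\mu$ and every $R_w$ have full support.

> **Theorem 4 (Admissible Penalties).** The following are equivalent.
>
> i. $I_\varphi(\hat w;y)\ge I_\varphi(w;y)$ for any two finite explanations of the same law such that the measures $P_w$ are linearly independent.
>
> ii. $\varphi$ is operator convex.

**Discussions.** Relative entropy, squared Hellinger distance and $\chi^2$ satisfy the inequality. Total variation and the generators $t^\alpha-1$ with $\alpha>2$ do not. Theorem 2 is therefore not an instance of data processing, which would apply to every convex $\varphi$. Theorem 4 concerns only the inequality, and uniqueness needs more. For example, all tied models that fit three measurements have the same $\chi^2$-information about a single measurement.

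### 4.3 Network Training

**Objective.** Equip a tied model with an encoder $q(d\hat w\mid x)$. Let $\Gamma$ be the joint law of $(\hat w,x)$ obtained by encoding the data, and let $\hat\Gamma$ be the joint law generated by the model. Define

$$
\mathcal L_\beta=\mathrm{KL}(\Gamma\|\hat\Gamma)+(\beta-1)\,\mathcal R,\qquad \mathcal R=\mathbb E\,\mathrm{KL}\big(q(\cdot\mid x)\,\|\,\hat\mu\big).
$$

When the usual densities and entropies exist, this is the $\beta$-VAE loss (Higgins et al., 2017) minus the entropy of the data. The true model with its exact posterior has loss $(\beta-1)I(w;x)$.

> **Theorem 5 (Recovery by a Tied $\beta$-VAE).** Assume the conditions of Theorem 3, and let $\beta_n>1$ tend to $1$. Take any sequence of tied models and encoders with
> $$\mathcal L_{\beta_n}\le(\beta_n-1)\big(I(w;x)+o(1)\big).$$
> Then, under $\Gamma_n$, the pair $\big((\hat P^{\,n}_{m,\hat w})_m,\,x\big)$ converges in law to $\big((P_{m,w_m})_m,\,x\big)$. Spaces of probability measures carry the weak topology.

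**Discussions.** The loss condition holds for global minimizers over any family that contains the truth and its posterior. No model in the sequence needs to fit exactly, and the latent dimension may change with $n$. At $\beta=1$, every exact fit with its own posterior has zero loss, including the spurious fits below. The extra weight on the KL term is what selects the truth.

### 4.4 Synthetic Examples

The following examples use one modality. They are verified in App. A3.

> **Proposition 1 (The Penalty Is Needed).** Suppose that $P_w$ is not a.s. constant and that $P_w\le KP_{w'}$ for all $w,w'$ and some $K<\infty$. Then some tied model fits three measurements and does not recover the truth.

This covers every nonconstant kernel with a positive continuous density on compact spaces. Since weak localization would force recovery, it fails for all of them. Theorem 3 applies to every one that is complete.

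> **Proposition 2 (The Third Observation Is Needed).** For $k=2$, there is a complete binary model and a tied model that fits it with strictly smaller information.

> **Proposition 3 (Tying Is Needed).** For every $k\ge3$, there is a complete binary model with $k$ exchangeable measurements that is fitted, with strictly smaller information, by a model having a separate decoder for each measurement.

### 4.5 Implications for PersonaX

CelebPersona has at least two photographs of each person. If these are conditionally independent draws from one channel, they form the pair in Theorems 1 and 2, and $y$ may be a text or a biographical attribute. An invertible transformation applied to both photographs leaves $\mathcal J$ unchanged, so the obfuscated release is as useful for this purpose as the original embeddings.

AthlePersona has one photograph and texts from three different language models. It contains a tied pair only if two of those models share a channel. Sampling one model twice would provide such a pair.

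The network of Li et al. uses a separate decoder for each measurement. By Proposition 3, an information penalty cannot guarantee recovery over unrestricted decoders of that kind, even on exchangeable data.

## 5 Discussions and Conclusion

**Discussions.** (*i*) *Population scope:* The results concern population laws and near-optimal losses. We give no sample complexity or optimization guarantee, and we report no experiments. (*ii*) *Block-level recovery:* Latent blocks are identified up to measurable maps. Separating their components requires further causal assumptions. (*iii*) *Measurement design:* Conditional independence and a common channel are assumptions about the data, and we have not tested them on PersonaX.

**Conclusion.** Three exchangeable measurements can have many exact explanations. When the true channel is injective, the true explanation is the unique least informative one. The information it carries has an explicit expression in the observed law, and a vanishing extra weight on the KL term of a tied VAE selects it.

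# Appendix

## A1 Details about Related Work

**Grouped measurements.** The closest work is Newman (2026), whose Theorems 1.7 and 1.9 are the three- and four-measurement results quoted above. His Lemma 2.2 constructs the isometry $V$ and shows that three measurements determine the compression of a multiplication operator to its range. Our Lemma 2 adapts this to densities and to a general third variable. Newman then uses a fourth moment or localization to show that $V$ is a substitution. We obtain that conclusion from minimality.

For binary measurements, our inequality reduces to the classical extremality of two-point Gauss quadrature (Karlin & Studden, 1966). For instance, Newman's Remark 1.11 matches three moments of the success probabilities $\frac12(1\pm3^{-1/2})$ by a uniform success probability. The two models carry about $0.177$ and $0.193$ nats about one measurement. Special families can need fewer measurements: two suffice for Gaussian exchangeable sequences (Zheng & Zhou, 2026).

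**Information penalties.** Von Kügelgen et al. (2021) and Yao et al. (2024) isolate shared content by alignment and entropy *maximization*, assuming invertible mixing. Ryu et al. (2019) train representations by Wyner's criterion. That criterion allows separate decoders, so Proposition 3 shows that it can miss the true latent.

**Operator inequalities.** The operator Jensen inequality is due to Davis (1957), and Petz (1986) studied its equality case. Here equality is known only in one quadratic form, and the operators may be unbounded, so we argue directly. Completing a square to obtain a resolvent is the device behind the variational formula of Kosaki (1986). Brown et al. (2021) use it to bound entropies from observed correlations, and Theorem 1 applies it to repeated measurements.

## A2 Theorems and Proofs

Lemma 1 expresses information through resolvents and yields Theorem 1. Lemmas 2 and 3 compare resolvents across two explanations and yield Theorem 2. Theorem 3 and Corollary 1 follow from Theorem 2, and Theorem 5 follows from Theorem 3.

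For bounded measurable $f$, write $Tf(w)=\int f\,dP_w$. Let $H$ be the closure of these functions in $L^2(\mu)$. Since $H^\perp=\{h:\mathbb E[h\mid x_A]=0\}$, Assumption 2 says exactly that

$$
L^2(\sigma(\tau))\subseteq H. \tag{2}
$$

If $I(w;y)<\infty$, the law of $(\tau,y)$ has a finite, jointly measurable density $p_y(\tau)$ with respect to the product of its marginals. Thus $\tau(dy)=p_y\,\nu(dy)$ a.s., and $\mathbb Ep_y=1$ for $\nu$-a.e. $y$. In expressions involving $p_y$, the point $y$ is fixed and $\mathbb E$ integrates over $w$.

### A2.1 Proof of Theorem 1

**Lemma 1.** If $I(w;y)<\infty$, then

$$
I(w;y)=\int\!\!\int_0^\infty\lambda\Big(\mathbb E\frac1{p_y+\lambda}-\frac1{1+\lambda}\Big)d\lambda\,\nu(dy),
$$

and the integrand is nonnegative for $\nu$-a.e. $y$.

*Proof.* For $t\ge0$,

$$
t\log t-t+1=\int_0^\infty\frac{\lambda(t-1)^2}{(1+\lambda)^2(t+\lambda)}\,d\lambda .
$$

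Indeed, both sides and their first derivatives vanish at $t=1$, both have second derivative $1/t$ for $t>0$, and both equal $1$ at $t=0$. Moreover,

$$
\frac{(t-1)^2}{(1+\lambda)^2(t+\lambda)}=\frac1{t+\lambda}-\frac1{1+\lambda}+\frac{t-1}{(1+\lambda)^2}.
$$

Substitute $t=p_y$, use $\mathbb Ep_y=1$, and apply Tonelli's theorem. ∎

*Proof of Theorem 1.* Put $G(w,y)=\int g(x,y)P_w(dx)$. Conditional independence gives

$$
\begin{aligned}
J_\lambda(g)&=\int\mathbb E\big[2G-(p_y+\lambda)G^2\big]\,\nu(dy)\\
&=\int\mathbb E\frac1{p_y+\lambda}\,\nu(dy)-\int\mathbb E\Big[(p_y+\lambda)\Big(G-\frac1{p_y+\lambda}\Big)^2\Big]\nu(dy).
\end{aligned}
\tag{3}
$$

The function $\lambda\mapsto\sup_gJ_\lambda(g)$ is finite and convex, hence measurable. A constant $g$ shows that it is at least $1/(1+\lambda)$. Dropping the last term of (3) and using Lemma 1 gives $\mathcal J\le I(w;y)$.

Now assume (2). We show that the last term of (3) can be made arbitrarily small. It is a squared distance in $L^2$ of the finite measure $(p_y+\lambda)\,d\mu\,d\nu$. In this space, $(p_y+\lambda)^{-1}$ is a limit of finite sums of functions $h(\tau)1_C(y)$ with $h$ bounded. The squared distance from $h1_C$ to $(Tf)1_C$ is

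$$
\mathbb E\big[(h-Tf)^2\big(\tau(C)+\lambda\nu(C)\big)\big]\le(1+\lambda)\|h-Tf\|_2^2 ,
$$

which can be made arbitrarily small by (2). Finite sums of functions $f(x)1_C(y)$ are admissible choices of $g$. Hence $\mathcal J=I(w;y)$.

For the remaining inequality, symmetry of the pair gives $\mathbb E[g(x_A,y)g(x_B,y)]\le\mathbb E[g(x_A,y)^2]$, and likewise with $y'$. So $\mathcal J$ is at least its value for the triple $(x_A,x_A,y)$. That triple has a complete explanation with latent $x_A$, and $I(x_A;y)\le I(w;y)<\infty$. Its value is therefore $I(x_A;y)$. ∎

### A2.2 Proof of Theorem 2

The inequality follows from Theorem 1. If $\hat\tau$ and $\tau$ have the same law, equality follows from $I(w;y)=\mathbb E\,\mathrm{KL}(\tau\|\nu)$. It remains to derive the consequences of equality, so we assume $I(\hat w;y)<\infty$.

**Lemma 2.** There is a linear isometry $V:H\to L^2(\hat\mu)$ with $VTf=\hat Tf$, and in particular $V1=1$. There is also a set $Y_0$ of full $\nu$-measure such that

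$$
\hat{\mathbb E}\big[\hat p_y(Vh)^2\big]=\mathbb E\big[p_yh^2\big]<\infty \tag{4}
$$

for every $y\in Y_0$ and every bounded $\sigma(\tau)$-measurable $h$.

*Proof.* Computing $\mathbb E[f(x_A)f(x_B)1_C(y)]$ in both explanations gives

$$
\hat{\mathbb E}\big[\hat\tau(C)(\hat Tf)^2\big]=\mathbb E\big[\tau(C)(Tf)^2\big].
$$

Taking $C$ to be the whole space shows that $Tf\mapsto\hat Tf$ is well defined and extends to an isometry on $H$. By continuity,

$$
\hat{\mathbb E}\big[\hat\tau(C)(Vh)^2\big]=\mathbb E\big[\tau(C)h^2\big]\qquad(h\in H). \tag{5}
$$

Since $C$ is arbitrary, Tonelli's theorem gives (4) for each fixed $h$ and $\nu$-a.e. $y$.

Let $\mathcal D$ be the rational span of the indicators of a countable algebra generating $\sigma(\tau)$. By (2), $\mathcal D\subset H$. Choose $Y_0$ so that, for $y\in Y_0$, we have $\mathbb Ep_y=\hat{\mathbb E}\hat p_y=1$ and (4) holds on all of $\mathcal D$.

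Fix $y\in Y_0$ and a bounded $\sigma(\tau)$-measurable $h$. Choose $h_n\in\mathcal D$ converging to $h$ in $L^2((1+p_y)\mu)$. Applying (4) to the differences $h_n-h_{n'}$ shows that $Vh_n$ is Cauchy in $L^2((1+\hat p_y)\hat\mu)$. Its limit is $Vh$, because $Vh_n\to Vh$ in $L^2(\hat\mu)$. Passing to the limit proves (4). ∎

Write $r=(p_y+\lambda)^{-1}$ and $\hat r=(\hat p_y+\lambda)^{-1}$. Both are bounded by $1/\lambda$.

**Lemma 3.** For $y\in Y_0$, $\lambda>0$ and bounded $\sigma(\tau)$-measurable $\xi$,

$$
\hat{\mathbb E}\big[\hat r(V\xi)^2\big]-\mathbb E\big[r\xi^2\big]=\hat{\mathbb E}\Big[(\hat p_y+\lambda)\big(\hat r\,V\xi-V(r\xi)\big)^2\Big]. \tag{6}
$$

*Proof.* Expand the square. The first term is $\hat{\mathbb E}[\hat r(V\xi)^2]$. The cross term is $-2\langle V\xi,V(r\xi)\rangle=-2\,\mathbb E[r\xi^2]$. By Lemma 2, the last term is $\mathbb E[(p_y+\lambda)r^2\xi^2]=\mathbb E[r\xi^2]$. ∎

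Lemma 1 and the case $\xi=1$ prove identity (1).

*Proof of Theorem 2.* Suppose $I(\hat w;y)=I(w;y)$.

**Step 1: resolvents are preserved.** The difference $\hat{\mathbb E}\hat r-\mathbb Er$ is nonnegative by (6), and it is continuous in $\lambda$. By Lemma 1, it vanishes for all $\lambda>0$ and all $y$ in a set $Y_1\subseteq Y_0$ of full measure. Then (6) gives

$$
Vr=\hat r\qquad(y\in Y_1,\ \lambda>0). \tag{7}
$$

**Step 2: joint functions of the densities are preserved.** Call events $S\in\sigma(\tau)$ and $\hat S$ *matched* if $V1_S=1_{\hat S}$. The two whole spaces are matched. For matched events and $y\in Y_1$, equation (7) gives

$$
\hat{\mathbb E}\big[\hat r(V1_S)^2\big]=\langle Vr,V1_S\rangle=\mathbb E[r1_S].
$$

So the left side of (6) vanishes for $\xi=1_S$, and $V(1_Sr)=1_{\hat S}\,\hat r$. Consequently the identity

$$
V\big(1_S\,\phi(p_y)\big)=1_{\hat S}\,\phi(\hat p_y) \tag{8}
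$$

holds for $\phi=1$ and for every $\phi(t)=(t+\lambda)^{-1}$.

The uniformly closed span of these functions is an algebra, by the resolvent identity. By the Stone–Weierstrass theorem it equals $C[0,\infty]$. Identity (8) is preserved under bounded pointwise limits, so it holds for every bounded Borel $\phi$. Hence $S\cap\{p_y\in B\}$ and $\hat S\cap\{\hat p_y\in B\}$ are matched for every Borel set $B$.

Fix any sequence $y_1,y_2,\dots$ in $Y_1$. By induction, corresponding finite intersections of such events are matched. The monotone class theorem now gives

$$
V\,\Phi(p_{y_1},p_{y_2},\dots)=\Phi(\hat p_{y_1},\hat p_{y_2},\dots) \tag{9}
$$

for every bounded Borel $\Phi$.

**Step 3: functions of $\tau$ are preserved.** Let $\mathcal C$ be a countable algebra generating the Borel sets of the space of $y$. Draw $y_1,y_2,\dots$ independently from $\nu$. By the strong law of large numbers and Fubini's theorem, some fixed realization lies in $Y_1$ and satisfies

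$$
\tau(C)=\lim_n\frac1n\sum_{j\le n}1_C(y_j)\,p_{y_j},\qquad
\hat\tau(C)=\lim_n\frac1n\sum_{j\le n}1_C(y_j)\,\hat p_{y_j}
$$

a.s. for all $C\in\mathcal C$. These evaluations generate the Borel $\sigma$-field on probability measures. Therefore (9) implies

$$
V\,\Phi(\tau)=\Phi(\hat\tau)\quad\text{for every bounded Borel }\Phi. \tag{10}
$$

**Step 4: conclusion.** For bounded measurable $f,\Phi$ and Borel $C$, equation (10) and the isometry give

$$
\hat{\mathbb E}\big[\Phi(\hat\tau)f(x_A)1_C(y)\big]
=\big\langle V\big(\Phi(\tau)\tau(C)\big),VTf\big\rangle
=\mathbb E\big[\Phi(\tau)f(x_A)1_C(y)\big].
$$

This is the asserted equality of laws.

If $w=\kappa(\tau)$ a.s., put $\psi(\hat w)=\kappa(\hat\tau)$. Since $\hat\tau$ has the law of $\tau$, we get $\psi(\hat w)\sim\mu$ and $R_{\psi(\hat w)}=\hat\tau$ a.s. By (10), $\hat Tf=VTf=(Tf)\circ\psi$. Applying this to a countable family of functions $f$ that determines measures gives $\hat P_{\hat w}=P_{\psi(\hat w)}$ a.s. ∎

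### A2.3 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Let $\mathrm{TC}$ be the relative entropy of the law of $x$ with respect to the product of the laws of its individual measurements. For every tied model that fits, the chain rule gives

$$
I(\hat w;x)+\mathrm{TC}=\sum_m k_m\,I(\hat w;x_{m,1}). \tag{11}
$$

For the true model the right side is finite, so $\mathrm{TC}<\infty$.

Apply Theorem 2 to $(x_{m,1},x_{m,2},x_{m,3})$ with true latent $w_m$. Each summand in (11) is at least its true value, which proves the inequality. If the model recovers the truth, each summand equals its true value.

Conversely, suppose equality holds. Then it holds in every summand. By completeness, the functions $T_mf$ are dense in $L^2(\operatorname{Law}(w_m))$. They are all functions of $\tau=P_{m,w_m}$, so $w_m$ is a.s. a function of $\tau$. Theorem 2 now supplies $\psi_m$ with $\psi_m(\hat w)\overset d=w_m$ and $\hat P_{m,\hat w}=P_{m,\psi_m(\hat w)}$.

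It remains to check the joint law. Since the model fits,

$$
\hat{\mathbb E}\prod_m(T_mf_m)(\psi_m(\hat w))=\mathbb E\prod_m(T_mf_m)(w_m).
$$

Both sides are $L^2$-continuous in any one factor when the others are bounded. By density, we may replace the factors one at a time by arbitrary indicators. Hence $\psi(\hat w)\overset d=w$. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $w=w_1$. Here $\tau=\operatorname{Law}(y\mid s)$ and $I(w_1;y)=I(s;y)$, and the same holds with hats. This proves the inequality.

A one-to-one Borel map between standard Borel spaces has a Borel inverse on its image, so $s=\kappa(\tau)$ for some Borel $\kappa$. Under equality, put $\psi(\hat s)=\kappa(\hat\tau)$. It has the required joint law by Theorem 2. It also determines $\hat\tau$ a.s., which gives $y\perp\hat s\mid\psi(\hat s)$. Conversely, these two properties give $I(\hat s;y)=I(\psi(\hat s);y)=I(s;y)$. ∎

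### A2.4 Proof of Theorem 4

We use two classical facts about an operator convex $\varphi$ on $(0,\infty)$ (Davis, 1957; Bhatia, 1997, Ch. V). It is differentiable, and $\varphi(U^*BU)\preceq U^*\varphi(B)U$ for every positive definite matrix $B$ and isometry $U$.

*Proof that (ii) implies (i).* Linear independence gives $H=L^2(\mu)$. Regard $p_y$ and $\hat p_y$ as multiplication operators. Equation (5) with $C=\{y\}$ says that $V^*\hat p_yV=p_y$. Since $V1=1$,

$$
\mathbb E\,\varphi(p_y)=\langle1,\varphi(V^*\hat p_yV)1\rangle\le\langle V1,\varphi(\hat p_y)V1\rangle=\hat{\mathbb E}\,\varphi(\hat p_y).
$$

Averaging over $y$ gives (i). ∎

*Proof that (i) implies (ii).* Let $D(u)=\lim_{\epsilon\downarrow0}\varphi(1+\epsilon u)/\epsilon$, which is a convex function of $u$. Put $F(t)=\varphi(t)+D(1-t)$. We first prove

$$
\xi^\top F(A)\,\xi\le\xi^\top U^\top F(B)\,U\xi,\qquad A=U^\top BU, \tag{12}
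$$

for every real positive definite $B$, real isometry $U$ and unit vector $\xi$.

**Normalization.** Choose bases in which $A$ and $B$ are diagonal. Delete the zero rows of $U$ and the corresponding entries of $B$, which changes neither side. By continuity, we may assume that all coordinates of $\xi$ and $U\xi$ are nonzero.

Next replace $A,B,U,\xi$ by $A\oplus c$, $B\oplus c$, $U\oplus1$ and $(\sqrt{1-\theta}\,\xi,\sqrt\theta)$. This multiplies the difference of the two sides of (12) by $1-\theta$. For suitable $c>0$ and $\theta\in(0,1)$, it achieves $\xi^\top A\xi=1$.

**Two explanations.** Let $n$ be the size of $A$, and define

$$
\mu_i=\xi_i^2,\qquad\hat\mu_j=(U\xi)_j^2,\qquad a_{ji}=\frac{U_{ji}\,\xi_i}{(U\xi)_j}.
$$

Then

$$
\sum_i a_{ji}=1,\qquad
\sum_j\hat\mu_j\,a_{ji}a_{ji'}=\mu_i\delta_{ii'},\qquad
\sum_j\hat\mu_jB_{jj}\,a_{ji}a_{ji'}=\mu_iA_{ii}\delta_{ii'}. \tag{13}
$$

On $\{1,\dots,n\}$, set $P_i=(1-\epsilon)\,\mathrm{Unif}+\epsilon\,\delta_i$ and $\hat P_j=\sum_i a_{ji}P_i$. For small $\epsilon>0$ these are probability measures, and the $P_i$ are linearly independent. Let $y$ be binary, with $R_i(1)=\pi A_{ii}$ and $\hat R_j(1)=\pi B_{jj}$ for small $\pi>0$. By (13), the two explanations have the same observed law, and $\nu(1)=\pi$.

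For the first explanation,

$$
\frac{I_\varphi(w;y)}\pi=\sum_i\mu_i\Big[\varphi(A_{ii})+\frac{1-\pi}\pi\,\varphi\Big(1+\frac\pi{1-\pi}(1-A_{ii})\Big)\Big].
$$

As $\pi\downarrow0$, this tends to the left side of (12). The same computation for the second explanation gives the right side. Thus (i) implies (12).

**Operator convexity.** Take $B=B_1\oplus B_2$ and $Uv=(\sqrt\alpha\,v,\sqrt{1-\alpha}\,v)$ in (12). This shows that $F$ is convex on real positive definite matrices of every size. The standard real representation of complex matrices preserves order and functional calculus, so $F$ is operator convex. In particular, $F$ is differentiable at $1$.

A sum of two convex functions is differentiable at a point only if both summands are. Hence $D$ is linear. So $\varphi$ differs from $F$ by an affine function and is operator convex. ∎

### A2.5 Proof of Theorem 5

We use the joint lower semicontinuity of relative entropy under weak convergence on Polish spaces (Posner, 1975). It implies that mutual information is lower semicontinuous in the joint law.

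*Proof.* Both terms of the loss are nonnegative. Therefore

$$
\mathrm{KL}(\Gamma_n\|\hat\Gamma_n)\to0,\qquad\limsup_n\mathcal R_n\le I(w;x).
$$

By Pinsker's inequality, $\Gamma_n-\hat\Gamma_n\to0$ in total variation. Put $Q^n=(\hat P^{\,n}_{m,\hat w})_m$.

**Tightness.** Under $\hat\Gamma_n$, the mean of $Q^n_m$ is the model's law of $x_{m,1}$. These laws converge, so they are tight. Given $\epsilon>0$, choose compact sets $K_j$, $j\ge1$, whose complements have mean mass at most $\epsilon4^{-j}$ for all $n$. By Markov's inequality, with probability at least $1-\epsilon$ we have $Q^n_m(K_j^c)\le2^{-j}$ for every $j$. The measures with this property form a compact set by Prokhorov's theorem. Hence the laws of $Q^n$ are tight.

**The limit fits.** Take any subsequence along which $Q^n$ converges in law to some $Q$. The map $Q\mapsto\delta_Q\otimes\bigotimes_mQ_m^{\otimes k_m}$ is weakly continuous. So $(Q^n,x)$ converges under $\hat\Gamma_n$ to a pair $(Q,x)$ in which $x$ has conditional law $\bigotimes_mQ_m^{\otimes k_m}$.

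The limit under $\Gamma_n$ is the same, so its $x$-marginal is the data law. Thus $Q$, with its coordinates as decoders, is a tied model that fits.

**The limit is minimal.** The chain rule and data processing give

$$
\mathcal R_n\ge I_{\Gamma_n}(\hat w;x)\ge I_{\Gamma_n}(Q^n;x).
$$

Lower semicontinuity yields $I(Q;x)\le I(w;x)$. By Theorem 3, the limiting model recovers the truth, so $(Q,x)$ has the law of $\big((P_{m,w_m})_m,x\big)$. Every subsequential limit is the same, which proves convergence. ∎

## A3 Details about Synthetic Examples

*Proof of Proposition 1.* Draw $w,w'$ independently from $\mu$. Independently, draw a nonconstant $\gamma\in(0,1+2/K]$ with $\mathbb E\gamma^2=1$. Put $\hat w=(w,w',\gamma)$ and

$$
\hat P_{\hat w}=\bar P+\gamma\Delta,\qquad\bar P=\tfrac12(P_w+P_{w'}),\qquad\Delta=\tfrac12(P_w-P_{w'}).
$$

This is a probability measure. The claim is clear for $\gamma\le1$, and for $\gamma>1$ it follows from $\frac{\gamma-1}2P_{w'}\le P_w$.

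Exchanging $w$ and $w'$ fixes $\bar P$ and negates $\Delta$. So all terms of odd degree in $\Delta$ have zero mean, and $\hat{\mathbb E}\,\hat P^{\otimes3}$ depends on $\gamma$ only through $\mathbb E\gamma^2$. It therefore equals its value at $\gamma=1$, which is $\mathbb E\,P_w^{\otimes3}$. The same expansion gives

$$
\hat{\mathbb E}(\hat Tf)^4-\mathbb E(Tf)^4=(\mathbb E\gamma^4-1)\,\mathbb E\Big(\int f\,d\Delta\Big)^4 .
$$

This is positive whenever $Tf$ is not a.s. constant. Hence $\hat P_{\hat w}$ and $P_w$ have different laws. ∎

*Proof of Proposition 2.* Let $x_j\in\{\pm1\}$ with $\mathbb E[x_j\mid w]=w$. Take $w=1/2$ with probability $1/5$ and $w=-1/8$ otherwise. The two conditional laws are linearly independent, so the model is complete.

Let $\hat w=\pm1/4$ with equal probabilities, and use the same decoder. This is Wyner's (1975) symmetric solution. Both latents have mean $0$ and second moment $1/16$, so the laws of two measurements agree. For any such mean-zero latent,

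$$
I(w;x_1)=\mathbb E\sum_{j\ge1}\frac{w^{2j}}{2j(2j-1)} .
$$

The series is strictly convex in $w^2$. Since $\hat w^2$ is constant and $w^2$ is not, Jensen's inequality gives $I(\hat w;x_1)<I(w;x_1)$. Identity (11) holds for any number of measurements, so $I(\hat w;x)<I(w;x)$. ∎

*Proof of Proposition 3.* Let $w$ be uniform on $\{1,2\}$. Given $w$, let $x_1,\dots,x_k$ be independent Bernoulli$(\epsilon w)$ variables. This model is complete, and as $\epsilon\downarrow0$,

$$
I(w;x)\ge I(w;x_1)=c\,\epsilon+o(\epsilon),\qquad c=\mathbb E\big[w\log(w/\mathbb Ew)\big]>0 .
$$

Define

$$
u=\frac{\epsilon w}{1-\epsilon w},\qquad Z=\mathbb E(1-\epsilon w)^k,\qquad\bar u=Z^{-1}\,\mathbb E\big[(1-\epsilon w)^ku\big].
$$

A string with $j$ ones has probability $\mathbb E[(1-\epsilon w)^ku^j]$. By Jensen's inequality this is at least $Z\bar u^{\,j}$, with equality for $j=0$ and $j=1$.

The weights $Z\bar u^{\,j}$ are a multiple of a product distribution. The remainder is supported on strings with at least two ones, so its mass $\eta$ is at most $2k^2\epsilon^2$. Use one latent state for the product distribution and one for each string in the remainder. A point mass is a product measure, so this is an exact fit with separate decoders. It satisfies

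$$
I(\hat w;x)\le H(\hat w)\le-\eta\log\eta-(1-\eta)\log(1-\eta)+\eta k\log2=O_k\big(\epsilon^2\log(1/\epsilon)\big).
$$

For small $\epsilon$ this is less than $I(w;x)$. ∎
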